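# The Limits of Short Term Predictions: Minimax Regret for Energy Storage under Dynamic Temporal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jayram, and Narayanaswamy (2013) bounded the regret of online planning with gradually refined forecasts by a discounted sum of forecast errors. We determine how far this bound can be improved on their motivating problem: one lossless battery of capacity $B$ that fills in $\rho$ steps, with concave utilities and marginal prices in $[0,1]$. For every pair of nondecreasing price and wind error profiles, we find the minimax average regret against a clairvoyant, up to an absolute constant. Price errors do not add up over lead times, but wind errors do. If errors grow linearly over $\tau\ge\rho$ steps, the earlier bound has normalized order $\sqrt{\rho/\tau}$. This order is optimal for wind, while the optimal order for prices is $\rho/\tau$. When wind and the current price are known and $\tau\gg\rho$, we also obtain the sharp constant. In particular, with exact lookahead $L$ the minimax regret lies between $B/(4(L+2\rho))$ and $B/(4(L+1))$. With known wind, the same upper bound holds even if the price error at lead time $k$ is $k/(L+1)$.

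---

A battery operator acts on forecasts that improve as the time of delivery approaches. Garg, Jayram, and Narayanaswamy (2013), henceforth GJN, called this *dynamic temporal uncertainty* and modeled it by nested sets chosen by an adversary. For deterministic Markov Decision Processes (MDPs), they bounded the regret of discounted Model Predictive Control (MPC) by a quantity that aggregates the forecast errors at all lead times.

Their lower bound concerns exact lookahead in a specially built MDP with many states. It leaves open whether the general bound reflects the cost of imperfect forecasts, and what is achievable for the storage problem that motivates the model. We answer both questions for that problem. Specifically, we

- prove lower bounds for randomized algorithms under every nondecreasing profile of price errors and wind errors,
- match them up to an absolute constant with a deterministic MPC algorithm that limits how fast its own price estimates may change,
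- show that, with wind and the current price known, the regret is asymptotically $\frac B4\max_k g(k)/k$, where $g(k)$ is the price error at lead time $k$, provided the maximum is attained at a lead time much larger than $\rho$,
- and show that the improvement for prices extends to lossless transport networks, but can disappear when utilities are not concave.

## Storage management with price and wind predictions

A battery has capacity $B$ and rate limit $b$, and its **delay** $\rho=B/b$ is a positive integer. In slot $t=1,\dots,T$ we draw a real amount $f_t\in[-b,b]$. The charge $x_{t+1}=x_t-f_t$ must stay in $[0,B]$, and $x_1=0$ unless stated otherwise.

Nature supplies wind energy $z_t$ and a nonincreasing **price curve** $\pi_t:\mathbb R\to[0,1]$, which gives the marginal value of locally available energy. The reward is

$$r_t(f)=\int_0^{f}\pi_t(z_t+u)\,du. \tag{1}$$

This covers the welfare objective of GJN with concave nondecreasing utilities and nonnegative purchases at a spot price $c_t\le 1$. To obtain (1), optimize the purchase and subtract the welfare at $f=0$, which does not affect regret.

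In GJN's simulations a load $\lambda_t$ must be served. We model its cost as $c_t(\lambda_t-z_t-f)_+$, so that $\pi_t(u)=c_t\mathbf 1[u<\lambda_t]$. Our lower bounds for concave utilities use only curves of this form. Two kinds of windless slot will recur:

- A **market slot** at price $c$ has load $b$ and reward $cf$.
- An **idle slot** has load $0$, price $1$ and reward $\min(f,0)$.

**Predictions:** Before acting in slot $t$, the algorithm receives, for each $s\ge t$, a set $\mathcal P_{t,s}$ of price curves and an interval $\mathcal Z_{t,s}$. These contain $\pi_s$ and $z_s$, and they can only shrink as $t$ grows. Any two curves in $\mathcal P_{t,s}$ differ pointwise by at most $g(s-t)$, and $\mathcal Z_{t,s}$ has length at most $q(s-t)$. The **uncertainty functions** $g$ and $q$ are nondecreasing, with values in $[0,1]$ and $[0,\infty)$ respectively. The algorithm knows $g$, $q$ and $T$.

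**Regret:** Let $ON$ be the total online reward. Let $OFF$ be the optimal reward with all realizations known in advance, which is GJN's strong offline benchmark. The **minimax average regret** is

$$\mathcal R(g,q)=\limsup_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\text{inputs}}\ \frac{\mathbb E[OFF-ON]}{T}.$$

Algorithms may be randomized, and inputs are fixed in advance. Our upper bounds use deterministic algorithms, so they also hold against adaptive adversaries.

## Measuring price and wind uncertainty

GJN normalize rewards to $[0,1]$. If $G(k)$ bounds the uncertainty in the reward of any action at lead time $k$, their regret bound for discount factor $\gamma$ is the effective uncertainty

$$\eta(\gamma)=G(0)+1-\gamma^{\rho}+(1-\gamma)\sum_{k\ge\rho}\gamma^kG(k). \tag{2}$$

This bound does not distinguish the two sources of error, and we will need a separate measure for each. For prices we use the **least concave majorant**

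$$\hat g(s)=\inf\{\delta+\varepsilon s:\ \delta,\varepsilon\ge0,\ \ g(k)\le\delta+\varepsilon k\text{ for all integers }k\ge0\}.$$

For wind we use the **filling time**, at which the accumulated error reaches the capacity:

$$K_q=\min\Big\{K:\ \sum_{k=1}^{K}\min(q(k),b)\ge B\Big\}.$$

We have $K_q\ge\rho$, and we set $K_q=\infty$ when $q\equiv0$. Theorem 4 will show that

$$\mathcal R(g,q)=\Theta\big(b\,\hat g(\rho/2)+B/K_q\big).$$

## Limits of online optimization with price predictions

We begin with what no algorithm can do. The adversary makes the algorithm choose its charge just before a price movement is announced.

**Theorem 1.** *For every $g$,*

$$\mathcal R(g,0)\ \ge\ \frac B4\,\sup_{k\ge1}\frac{g(k)}{k+2\rho-1}
\qquad\text{and}\qquad
\mathcal R(g,0)\ \ge\ \frac{\rho}{\rho+1}\cdot\frac{b\,g(0)}2 .$$

*Proof.* It suffices to bound the expected regret on a random input. Call $r_t(f_t)-f_t/2$ the **excess** in slot $t$. Since $|\sum_t f_t|\le B$, we may compare total excesses in place of total rewards.

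**The game:** Fix $k\ge1$ and put $a=g(k)$. The input consists of episodes, each with an independent uniform sign $\sigma$. An episode has three parts:

1. $\rho$ market slots at price $1/2$;
2. $k-1$ idle slots;
3. $\rho$ market slots at price $(1+\sigma a)/2$.

Any slots left over at the end are market slots at price $1/2$. The forecasts for part 3 allow both signs until part 1 of that episode has ended, and are exact afterwards. All other forecasts are exact. An ambiguous slot always has lead time at least $k$, so these forecasts respect $g$.

**Reward of the online algorithm:** Let $x$ be its charge after part 1 and $x'$ its charge after part 3. The excess of a slot is $0$ in part 1 and $\sigma af/2$ in part 3. In part 2 it is $-|f|/2\le\sigma af/2$. The excess of the episode is therefore at most $\sigma a(x-x')/2$. Now $x$ is independent of $\sigma$, and $-\sigma x'\le B\,\mathbf 1[\sigma=-1]$. So the expected excess is at most $aB/4$.

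**Reward of the offline algorithm:** It takes $(x,x')=(B,0)$ if $\sigma=1$ and $(0,B)$ otherwise, resting in part 2. Its excess is $aB/2$. The expected regret is thus at least $aB/4$ per $k+2\rho-1$ slots, which proves the first bound.

**Uncertainty in the current slot:** Now make every slot a market slot at price $(1+\sigma_tg(0))/2$, with independent uniform signs that the forecasts never resolve. The online excess has mean zero. The offline algorithm can play $f_t=\sigma_tb$ whenever this is feasible, and rest otherwise. Its charge is then an irreducible Markov chain on $\{0,b,\dots,B\}$ with uniform stationary distribution. It moves in a long run fraction $\rho/(\rho+1)$ of the slots, and each move has excess $b\,g(0)/2$. □

Idle slots are not essential when $\rho\ge2$. Replace part 2 by $\lfloor k/2\rfloor$ pairs of market slots at prices $0$ and $1$. A pair with actions $f',f''$ has excess $(f''-f')/2\le b-|f'+f''|/2$, so the online bound rises by at most $b$ per pair. The offline algorithm also gains $b$ per pair if it holds $B-b$ in place of $B$. Hence pure arbitrage with linear rewards already forces average regret $(B-b)g(k)/(4(k+2\rho))$.

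## Damping as a strategy for online optimization

The first construction in Theorem 1 exploits a single lead time. One might expect the adversary to gain much more by combining many lead times. We show that it cannot. In this section wind is known, so we shift the price curves and assume $z_t=0$.

Algorithm 1 makes two changes to undiscounted MPC. First, it *damps* its price estimates: even when an exact price is announced early, the estimate moves toward it by at most $\varepsilon/2$ per slot. Second, it hedges by adding two quadratic terms to the planned reward.

---

**Algorithm 1** (Damped MPC)

**Setup:** Numbers $\delta,\varepsilon\ge0$ with $g(k)\le\delta+\varepsilon k$ for all $k\ge0$. Put $\omega_k=(\delta+\varepsilon k)/2$, $H(x)=\varepsilon x(B-x)/(2B)$, and $e_{0,s}\equiv1/2$.

**Input at time $t$:** The charge $x_t$, and the pointwise infimum $\ell_{t,s}$ and supremum $h_{t,s}$ of $\mathcal P_{t,s}$ for $s\ge t$.

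**Output at time $t$:** An action $f_t$.

1. For $s=t,\dots,T$, set
$$e_{t,s}=\min\big\{\max\{e_{t-1,s},\ h_{t,s}-\omega_{s-t}\},\ \ell_{t,s}+\omega_{s-t}\big\},$$
$$P_{t,s}(f)=\int_0^f e_{t,s}(u)\,du-\frac{\delta f^2}{4b}.$$
2. Find a feasible schedule from $x_t$ that maximizes $\sum_{s=t}^T\big[P_{t,s}(f_s)+H(x_{s+1})\big]$.
3. Execute its first action.

---

**Theorem 2.** *Suppose wind is known and $g(k)\le\delta+\varepsilon k$ for all $k\ge0$. For every horizon, initial charge and input, Algorithm 1 satisfies*

$$\frac{OFF-ON}{T}\le\frac{\delta b}{2}+\frac{\varepsilon B}{4}.$$

The proof uses two lemmas. The first describes the estimates.

**Lemma 1.** *Each $e_{t,s}$ is nonincreasing. Pointwise, $|e_{t,t}-\pi_t|\le\delta/2$, and $|e_{t+1,s}-e_{t,s}|\le\varepsilon/2$ for $1\le t<s$.*

*Proof.* Infima and suprema preserve monotonicity. Since $h_{t,s}-\ell_{t,s}\le2\omega_{s-t}$, the interval

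$$J_{t,s}(u)=[\,h_{t,s}(u)-\omega_{s-t},\ \ell_{t,s}(u)+\omega_{s-t}\,]$$

is nonempty, and step 1 projects $e_{t-1,s}(u)$ onto it. Every point of $J_{t,t}(u)$ is within $\delta/2$ of $\pi_t(u)$.

When $t$ increases by one, $h$ cannot rise, $\ell$ cannot fall, and $\omega_{s-t}$ falls by $\varepsilon/2$. Each endpoint of the interval therefore moves inward by at most $\varepsilon/2$. □

The second lemma says that changes in prices at different times do not accumulate in the marginal value of stored energy. For continuous concave functions $F,G$ on compact intervals, let

$$(F\oplus G)(x)=\max\{F(f)+G(v):f+v=x\}.$$

This function is concave on the sum of the two intervals.

**Lemma 2.** *Let $F,\tilde F$ be continuous and concave on one compact interval, and $G,\tilde G$ on another. If $F-\tilde F$ and $G-\tilde G$ are $\theta$-Lipschitz, then so is $F\oplus G-\tilde F\oplus\tilde G$.*

*Proof.* Write $W=F\oplus G$ and $\tilde W=\tilde F\oplus\tilde G$, and take $x<y$. Let $y=f+v$ be an optimal split for $W$, and $x=\tilde f+\tilde v$ an optimal split for $\tilde W$. Choose $\alpha\in[0,(f-\tilde f)_+]$ and $\beta\in[0,(v-\tilde v)_+]$ with $\alpha+\beta=y-x$. By concavity and the Lipschitz assumption,

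$$F(f)-F(f-\alpha)\le F(\tilde f+\alpha)-F(\tilde f)\le\tilde F(\tilde f+\alpha)-\tilde F(\tilde f)+\theta\alpha. \tag{3}$$

The same holds for $G$ with $v,\tilde v,\beta$. The pair $(f-\alpha,v-\beta)$ is a feasible split of $x$, and $(\tilde f+\alpha,\tilde v+\beta)$ is a feasible split of $y$. Adding the two inequalities gives

$$W(y)-W(x)\le\tilde W(y)-\tilde W(x)+\theta(y-x).$$

Exchanging the roles of $W$ and $\tilde W$ completes the proof. □

*Proof of Theorem 2.* Define the planner's value functions on $[-b,B+b]$ by $V_{t,T+1}=0$ and

$$V_{t,s}=P_{t,s}\oplus(H+V_{t,s+1}),$$

where the first operand is restricted to $[-b,b]$ and the second to $[0,B]$. By Lemma 1, $P_{t,s}-P_{t+1,s}$ is $(\varepsilon/2)$-Lipschitz for $s>t$. Lemma 2 and backward induction on $s$ then show that

$$V_{t,t+1}-V_{t+1,t+1}\ \text{ is }(\varepsilon/2)\text{-Lipschitz}. \tag{4}$$

We construct **shadow prices** $\nu_t\in\partial V_{t,t}(x_t)$ for $t=1,\dots,T+1$, where $\partial$ denotes the set of supergradients. These sets are nonempty because $x_t$ is interior to $[-b,B+b]$. Choose $\nu_1$ arbitrarily in its set, and note that necessarily $\nu_{T+1}=0$.

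Given $\nu_t$, all $f\in[-b,b]$ and $y\in[0,B]$ satisfy

$$P_{t,t}(f)+H(y)+V_{t,t+1}(y)\le V_{t,t}(x_t)+\nu_t(f+y-x_t), \tag{5}$$

with equality at the algorithm's choice $(f_t,x_{t+1})$.

First set $f=f_t$ in (5), and abbreviate $x=x_{t+1}$. Then $x$ maximizes $H(y)+V_{t,t+1}(y)-\nu_ty$ on $[0,B]$. So some $\mu\in\partial V_{t,t+1}(x)$ satisfies

$$(H'(x)+\mu-\nu_t)(y-x)\le0\quad\text{for all }y\in[0,B].$$

By (4), the one-sided derivatives of $V_{t,t+1}$ and $V_{t+1,t+1}$ differ by at most $\varepsilon/2$. We can therefore choose $\nu_{t+1}\in\partial V_{t+1,t+1}(x)$ with $|\nu_{t+1}-\mu|\le\varepsilon/2$. As $H'(x)=\varepsilon(1/2-x/B)$, we obtain

$$(\nu_{t+1}-\nu_t)(y-x)\le\frac\varepsilon2|y-x|-\varepsilon\Big(\frac12-\frac xB\Big)(y-x).$$

The right side equals $\varepsilon(x/B)(y-x)$ for $y\ge x$, and $\varepsilon(1-x/B)(x-y)$ for $y\le x$. Both are at most $\varepsilon x(B-x)/B$. Hence

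$$(\nu_{t+1}-\nu_t)(y-x_{t+1})\le\frac{\varepsilon B}4\quad\text{for all }y\in[0,B]. \tag{6}$$

Next set $y=x_{t+1}$ in (5). This shows that $f_t$ maximizes $P_{t,t}(f)-\nu_tf$ on $[-b,b]$. If $f_t<b$, the right derivative of $P_{t,t}$ at $f_t$ is at most $\nu_t$. By Lemma 1, the right derivative of $r_t$ there is at most $\nu_t+\delta(b+f_t)/(2b)$. Similarly, if $f_t>-b$, the left derivative of $r_t$ at $f_t$ is at least $\nu_t-\delta(b-f_t)/(2b)$. Concavity of $r_t$ now gives, for all $f\in[-b,b]$,

$$r_t(f)-r_t(f_t)\le\nu_t(f-f_t)+\frac{\delta(b^2-f_t^2)}{2b}\le\nu_t(f-f_t)+\frac{\delta b}2. \tag{7}$$

Finally, let $(x_t^*,f_t^*)$ be the offline schedule and put $\Delta_t=x_t^*-x_t$. Then $\Delta_1=0$ and $f_t^*-f_t=\Delta_t-\Delta_{t+1}$. Summing (7) with $f=f_t^*$, and using $\nu_{T+1}=0$ and (6), we get

$$OFF-ON-\frac{T\delta b}2\le\sum_{t=1}^T\nu_t(\Delta_t-\Delta_{t+1})=\sum_{t=1}^T(\nu_{t+1}-\nu_t)\Delta_{t+1}\le\frac{T\varepsilon B}4. \qquad\square$$

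Neither coefficient in Theorem 2 can be lowered. For $1/2$, apply Theorem 1 with $g\equiv\delta$ and let $\rho\to\infty$. For $1/4$, take $g(k)=\min(1,\varepsilon k)$ and let $\varepsilon\to0$. More generally, the two theorems combine as follows.

**Theorem 3.**

*(i) For every $g$,*
$$\frac b{10}\,\hat g(\rho/2)\le\mathcal R(g,0)\le\frac b2\,\hat g(\rho/2).$$

*(ii) If $g(0)=0$ and $g(k)/k$ is largest at $k=\tau$, then*
$$\frac{B\,g(\tau)}{4(\tau+2\rho-1)}\le\mathcal R(g,0)\le\frac{B\,g(\tau)}{4\tau}.$$

*(iii) Suppose prices and wind are known exactly for the current and next $L$ slots, and nothing is known beyond them. Then the minimax average regret lies between*
$$\frac{B}{4(L+2\rho)}\quad\text{and}\quad\frac{B}{4(L+1)}.$$

*Proof.* (i) The bound of Theorem 2 equals $\frac b2(\delta+\varepsilon\rho/2)$, which gives the upper bound. Let $m=\sup_{k\ge1}g(k)/(k+2\rho-1)$. Since $g(0)\le g(1)\le2\rho m$, we have $g(k)\le2\rho m+mk$ for all $k\ge0$. Thus $\hat g(\rho/2)\le5\rho m/2$, while Theorem 1 gives $\mathcal R(g,0)\ge b\rho m/4$.

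(ii) Use $k=\tau$ in Theorem 1, and $\delta=0$, $\varepsilon=g(\tau)/\tau$ in Theorem 2.

(iii) Absorb the wind into the price curve. The resulting curves are predicted with $g(k)=\mathbf 1[k>L]$, so the upper bound follows from (ii). The inputs of Theorem 1 with $k=L+1$ and $a=1$ have exact forecasts up to lead time $L$, which gives the lower bound. □

For $L\gg\rho$, exact price forecasts up to lead time $L$ are therefore asymptotically no more useful, in the worst case, than forecasts with error $k/(L+1)$ at lead time $k$.

## Regret under uncertain wind

A stored unit of energy is sold only once, so its value depends on one future price. Wind shortfalls in different slots all draw on the same battery. Their errors do accumulate, as the next theorem shows.

**Theorem 4.** *For all $g$ and $q$,*

$$\max\Big\{\frac b{10}\,\hat g(\rho/2),\ \frac{B}{12K_q}\Big\}\le\mathcal R(g,q)\le\frac b2\,\hat g(\rho/2)+\frac{5B}{K_q}.$$

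*Proof.* The first lower bound and the case $q\equiv0$ follow from Theorem 3. Assume $K=K_q<\infty$.

**Lower bound:** Choose $d_k\in[0,\min(q(k),b)]$ with $\sum_{k=1}^Kd_k=B$. Each episode is calm or windy according to an independent fair coin, and has three parts:

1. $\rho$ market slots at price $1/2$;
2. $K$ slots at price $1$, of which the $k$-th has load $d_k$, and wind $0$ if calm or $d_k$ if windy;
3. $\rho$ market slots at price $0$.

All price curves are known. The wind forecast for the $k$-th slot of part 2 is $[0,d_k]$ until part 1 of that episode ends, and is exact afterwards. This respects $q$. The reward in that slot is $\min(f,d_k)$ if calm and $\min(f,0)$ if windy.

Let $x$ be the online charge after part 1, which is independent of the coin. The online algorithm earns at most $(B-x)/2$ in part 1. In part 2 it earns at most $x$ if calm and at most $0$ if windy. It earns nothing in part 3. Its expected reward is thus at most $B/2$.

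The offline algorithm refills in part 3, so it starts every episode after the first with a full battery. It earns $B$ by serving the load if calm, and $B/2$ by discharging in part 1 if windy. The expected regret is at least $B/4$ per $K+2\rho\le3K$ slots.

**Upper bound:** Divide time into blocks of $K$ slots. At the start $t_0$ of a block, fix any $\hat z_s\in\mathcal Z_{t_0,s}$ for each slot $s$ of the block. Run Algorithm 1 on this block alone, with the rewards $\hat r_s$ obtained by putting $\hat z_s$ in (1).

From the online charge at $t_0$, some schedule earns at least the offline reward of the block minus $B$. To see this, copy the offline actions, reducing their absolute values only as needed to stay in $[0,B]$. A reduction by $\alpha$ costs at most $\alpha$ and shrinks the gap between the two charges by $\alpha$. The gap starts at most $B$ and never grows.

Next we bound the effect of using $\hat z_s$. The function $\pi_s(z_s+u)-\pi_s(\hat z_s+u)$ has constant sign and absolute value at most $1$. Its integral over the real line has absolute value at most $|z_s-\hat z_s|$. So for any two actions $f,f'$,

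$$r_s(f)-r_s(f')\le\hat r_s(f)-\hat r_s(f')+\min\{q(s-t_0),2b\}.$$

By the minimality of $K$, these error terms sum over the block to at most $2(b+B)\le4B$. Apply Theorem 2 to the rewards $\hat r_s$, comparing with the copied schedule. The regret of the block is at most $5B+K(\delta b/2+\varepsilon B/4)$. Optimizing over $\delta$ and $\varepsilon$ proves the claim. □

## Discussions and Conclusions

We can now say how far the bound (2) can be improved. Fix $\alpha>0$, let $\tau\ge\rho$ be an integer, and put $\phi(k)=\min\{1,(k/\tau)^\alpha\}$. Consider either price errors $g=\phi$ or wind errors $q=b\phi$.

After rewards are normalized, both cases have $G=\phi/2$. For $N=1/(1-\gamma)\ge\rho$, the bound (2) has order $\rho/N+\phi(N)$, and for smaller $N$ it is of constant order. Minimizing over $N$ gives the middle column below. The last column follows from Theorem 4, using $K_q=\Theta((\rho\tau^\alpha)^{1/(1+\alpha)})$ for wind. Entries are in units of $b$, up to factors depending only on $\alpha$.

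| Source of error | Best bound from (2) | Minimax regret |
|---|---|---|
| Prices | $(\rho/\tau)^{\alpha/(1+\alpha)}$ | $(\rho/\tau)^{\min(\alpha,1)}$ |
| Wind | $(\rho/\tau)^{\alpha/(1+\alpha)}$ | $(\rho/\tau)^{\alpha/(1+\alpha)}$ |

For every $\alpha$, the exponent of GJN is optimal for wind and can be strictly improved for prices. We have not determined the sharp constant for wind errors, or for price errors with $\alpha<1$.

**Utilities that are not concave:** GJN treat concavity as a computational convenience, and their bound does not need it. The next example shows that it also affects the achievable regret.

**Theorem 5.** *Let $\rho=1$, let wind be known, and allow price curves with values in $[0,1]$ that are not monotone. If $\sum_{k=1}^Kg(k)\ge1/2$, the minimax average regret is at least $b/(8(K+1))$.*

*Proof.* An episode is one market slot at price $1/2$, followed by $K$ slots of which the $k$-th has reward

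$$\frac f2+\frac{|f|}4+\frac{\sigma(-1)^kg(k)\,f}4.$$

The independent uniform sign $\sigma$ is revealed just after the market slot. All slopes lie in $[0,1]$, and the two possible curves in slot $k$ differ by $g(k)/2$.

The offline algorithm uses the market slot to empty or fill the battery, and then plays $\sigma(-1)^kb$. Let $d_k\in[0,b]$ be the distance between the online and offline charges before slot $k$, for $k=1,\dots,K+1$. The online action satisfies $\sigma(-1)^kf_k=b-d_k-d_{k+1}$, so $b-|f_k|\ge|d_k-d_{k+1}|$. With $d=\min_kd_k$, the online excess falls short of the offline excess by at least

$$\frac14\sum_{k=1}^K\Big(|d_k-d_{k+1}|+g(k)(d_k+d_{k+1})\Big)\ge\frac{d_1-d}4+\frac d4=\frac{d_1}4.$$

The online charge after the market slot is independent of $\sigma$, so $\mathbb E\,d_1=b/2$. □

For $g=\phi$ this gives order $b\,\tau^{-\alpha/(1+\alpha)}$. So for $\rho=1$ and arbitrary utilities, the exponent in (2) cannot be improved even when wind is known.

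**Networks of batteries:** Consider buses joined by lossless lines whose flows can be chosen freely within capacity limits. Each bus has its own price curve and known wind. Its reward is (1), with $f$ replaced by its battery discharge plus its net inflow. Battery $i$ has capacity $B_i>0$ and rate $b_i>0$.

**Theorem 6.** *If the price forecasts at every bus satisfy $g(k)\le\varepsilon k$, a deterministic algorithm has average regret at most $\frac\varepsilon4\sum_iB_i$ on every such network.*

*Proof.* Run Algorithm 1 with $\delta=0$, separate estimates at each bus, and $H(x)=\sum_i\varepsilon x_i(B_i-x_i)/(2B_i)$. A plan is a flow in the time expanded network, with a concave reward on each arc. Consumption and final charges flow into a common sink. Between consecutive plans, only rewards on arcs at the sink change, each by an $(\varepsilon/2)$-Lipschitz function.

Let $V=V_{t,t+1}$ and $\tilde V=V_{t+1,t+1}$, defined on $\prod_i[-b_i,B_i+b_i]$. Let $y$ exceed $x$ by $h>0$ in coordinate $i$ only. Take optimal flows $\xi$ for $V(y)$ and $\tilde\xi$ for $\tilde V(x)$.

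Every flow decomposes into simple paths from sources to sinks, and cycles, that agree with its sign on each arc (Bertsekas 1998). Applied to $\xi-\tilde\xi$, this gives a flow $\psi$ of value $h$ along simple paths from battery $i$ to the sink, lying between $0$ and $\xi-\tilde\xi$ on every arc. Then $\xi-\psi$ is feasible for $x$, and $\tilde\xi+\psi$ is feasible for $y$. Each path uses exactly one arc at the sink. Applying (3) on every arc, oriented along $\psi$, therefore gives

$$V(y)-V(x)\le\tilde V(y)-\tilde V(x)+\varepsilon h/2.$$

By symmetry, $V-\tilde V$ is $(\varepsilon/2)$-Lipschitz in the $\ell_1$ norm. Comparing directional derivatives at an interior point shows that every supergradient of $V$ is within $\varepsilon/2$, in the $\ell_\infty$ norm, of a supergradient of $\tilde V$.

The proof of Theorem 2 now applies with vector shadow prices. The calculation leading to (6), summed over coordinates, gives $\frac\varepsilon4\sum_iB_i$. Since $\delta=0$, the planned reward of the current slot is exact, so (7) follows directly from (5). □

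**Prior work:** The order $1/L$ under exact lookahead is not new. It appears for benefit task systems (Jayram et al. 2001) and in GJN's randomized algorithm, and Badiei, Li, and Wierman (2015) study lookahead under ramp constraints. The contribution of Theorem 3(iii) is the asymptotically sharp constant for storage. Analyses with noisy predictions (Chen et al. 2016; Lin et al. 2022) bound regret by errors aggregated over lead times, under stochastic or perturbation decay assumptions that we do not make.

For storage, earlier work studies competitive ratios (Chau, Zhang, and Chen 2016), forecast horizons (Cruise et al. 2019; Prat et al. 2024), regret against policy classes (Asgari and Neely 2026), and stochastic prices (Anunrojwong, Kumar, and Kumar 2026). Apart from GJN, the closest prediction model is that of Feng et al. (2024) and Chen, Chen, and Zhou (2025). They derive minimax policies under refining intervals, for example when ordering toward one final demand. We know of no earlier characterization of long run storage regret for general error profiles.

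Several of our tools have precedents. A quadratic function of the charge underlies Lyapunov control of storage (Urgaonkar et al. 2011), and projection onto a moving interval is used in lazy capacity provisioning (Lin et al. 2011). Lemma 2 and its network form are exchange arguments in the tradition of Granot and Veinott (1985). The shadow price argument is a form of approximate complementary slackness (Bertsekas 1998). The factor $1/4$ in a single episode is that of the minimax regret newsvendor (see Perakis and Roels 2008). Theorem 2 shows that, once forecasts are damped, this single episode factor also bounds an adversary who revises prices at all lead times in every slot.

## References

Anunrojwong, J.; Kumar, A.; and Kumar, R. 2026. Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

Asgari, K., and Neely, M. J. 2026. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.

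Badiei, M.; Li, N.; and Wierman, A. 2015. Online convex optimization with ramp constraints. In *IEEE CDC*.

Bertsekas, D. P. 1998. *Network Optimization: Continuous and Discrete Models*. Athena Scientific.

Chau, C.-K.; Zhang, G.; and Chen, M. 2016. Cost minimizing online algorithms for energy storage management with worst-case guarantee. *IEEE Transactions on Smart Grid*. arXiv:1511.07559.

Chen, N.; Comden, J.; Liu, Z.; Gandhi, A.; and Wierman, A. 2016. Using predictions in online optimization: Looking forward with an eye on the past. In *ACM SIGMETRICS*.

Chen, X.; Chen, Y.; and Zhou, Y. 2025. A minimax-MDP framework with future-imposed conditions for learning-augmented problems. arXiv:2505.00973.

Cruise, J.; Flatley, L.; Gibbens, R.; and Zachary, S. 2019. Control of energy storage with market impact: Lagrangian approach and horizons. *Operations Research* 67(1).

Feng, Y.; Manshadi, V.; Niazadeh, R.; and Neyshabouri, S. 2024. Robust dynamic staffing with predictions. Working paper.

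Garg, V. K.; Jayram, T. S.; and Narayanaswamy, B. 2013. Online optimization with dynamic temporal uncertainty: Incorporating short term predictions for renewable integration in intelligent energy systems. In *AAAI*.

Granot, F., and Veinott, A. F. 1985. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10(3).

Jayram, T. S.; Kimbrel, T.; Krauthgamer, R.; Schieber, B.; and Sviridenko, M. 2001. Online server allocation in a server farm via benefit task systems. In *ACM STOC*.

Lin, M.; Wierman, A.; Andrew, L. L. H.; and Thereska, E. 2011. Dynamic right-sizing for power-proportional data centers. In *IEEE INFOCOM*.

Lin, Y.; Hu, Y.; Qu, G.; Li, T.; and Wierman, A. 2022. Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. In *NeurIPS*.

Perakis, G., and Roels, G. 2008. Regret in the newsvendor model with partial information. *Operations Research* 56(1).

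Prat, E.; Lusby, R. M.; Morales, J. M.; Pineda, S.; and Pinson, P. 2024. How long is long enough? Finite-horizon approximation of energy storage scheduling problems. arXiv:2411.17463.

Urgaonkar, R.; Urgaonkar, B.; Neely, M.; and Sivasubramaniam, A. 2011. Optimal power cost management using stored energy in data centers. In *ACM SIGMETRICS*.
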